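# Contextual Bandits with Many Knapsacks: Each Resource Pays Only for Its Own Regression Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic contextual bandits with $d$ knapsack constraints, where the mean reward and mean costs lie in general function classes accessed through online regression oracles. Known reductions to such oracles pool the prediction errors of all resources. This costs a factor $\sqrt d$, whose improvement Han et al. (2023) left open, and it lets the hardest cost class set the rate even when that resource is plentiful. We give a reduction that keeps the resources separate. Let $R_0$ and $R_j$ bound the errors of scalar oracles for the reward and for resource $j$. For all budgets, the regret over $T$ rounds with $K$ arms is $\tilde O(\sqrt{KTR_0})$ plus the value lost by lowering each budget $B_j$ by $\tilde O(\sqrt{KTR_j})$. The number of resources enters only through $\log d$. We prove a lower bound of the same form for a prescribed value function. For equal budgets, a second algorithm removes the $\sqrt d$ with no additional logarithmic factor.

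## 1 INTRODUCTION

In a contextual bandit problem, a learner repeatedly sees a context, picks one of $K$ arms and collects a random reward. In contextual bandits with knapsacks (CBwK), each pull also draws on $d$ limited resources, and play ends when one of them runs out. Often $d$ is large and the resources are unlike one another. An advertising platform keeps one budget per advertiser, and some costs are known exactly while others need a rich statistical model.

Under realizability, the standard way to handle general models is to reduce the problem to online regression (Foster and Rakhlin, 2020). Han et al. (2023) and Slivkins et al. (2024) carried this out for CBwK. For a common budget $B=\Omega(T)$, Theorem 3.1 of Han et al. bounds the regret of their algorithm SquareCBwK by a constant times
$$
\sqrt{KT\big(\mathrm{Reg}^r_{\rm sq}+\log(dT)\big)}+\Big(\frac TB+1\Big)\sqrt{KT\,\mathrm{Reg}^c_{\rm sq}}. \tag{1}
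$$
Here $\mathrm{Reg}^r_{\rm sq}$ bounds the cumulative squared error of the reward oracle. If $e_{t,j}$ is the prediction error for resource $j$ in round $t$, then $\mathrm{Reg}^c_{\rm sq}$ bounds $\sum_t\max_j e_{t,j}^2$.

A scalar regression algorithm controls only $\sum_t e_{t,j}^2\le R_j$, which gives $\mathrm{Reg}^c_{\rm sq}=\sum_jR_j$. So (1) grows like $\sqrt d$, and Han et al. ask whether a weaker oracle assumption can improve this. The bound also charges every resource the largest possible price $T/B$, whether or not it is scarce. This raises a broader question:

*Can each resource be charged only for its own regression error, and only at its own price?*

We show that it can, with an algorithm we call **ReplayCBwK**. The obstacle is that dual prices move over time. In any round they may concentrate on the resource whose oracle is currently wrong, and a bound on each oracle's cumulative error does not prevent this. We convert the cumulative bounds into estimates whose bias in the harmful direction is small in every round.

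### 1.1 Our contributions

**A Resource-by-Resource Regret Bound:** Let $V(\mathbf B)$ be the value of the static relaxation with budget vector $\mathbf B$. Theorem 3.1 gives
$$
\mathrm{Reg}(T)\le \tilde O\big(\sqrt{KT(R_0+1)}\big)+V(\mathbf B)-V(\mathbf B-\boldsymbol\Delta),\qquad \Delta_j=\tilde O\big(\sqrt{KT(R_j+1)}\big).
$$
This holds for all budgets and needs no estimate of $V$ or of the prices. It replaces $\sum_jR_j$ by $\max_jR_j$ in the worst case, and resources with enough slack drop out of the maximum. Moreover, the $K$ in $\Delta_j$ can be replaced by the number of arms that consume resource $j$.

**Lower Bound Results:** Theorem 3.2 starts from an essentially arbitrary accept/reject allocation problem. It builds CBwK instances with the same value function on which every algorithm suffers regret of the above form. When $V(\mathbf B)=\Omega(T)$, the budget reductions in the two bounds differ by a factor $O(\sqrt{\log T})$.

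**No Additional Logarithm:** For equal budgets, Theorem 4.1 obtains (1) with $\sum_t\max_j$ replaced by $\max_j\sum_t$, losing only a constant factor.

### 1.2 Other related works

**CBwK with General Function Classes:** Slivkins et al. (2024) also treat covering constraints, and their reduction likewise pools the per-resource errors. Guo and Liu (2024) combine regression with Lyapunov optimization, and Sarkar and Sinha (2026) allow adversarial contexts.

Smaller budgets, weaker feasibility conditions and instance-dependent rates are obtained by Chzhen et al. (2023), Guo and Liu (2025), Guo et al. (2025) and Ben Yahmed (2026). In particular, the bound of Chzhen et al. scales with the norm of the optimal dual vector. These four papers assume confidence intervals that hold at every context and arm and have small cumulative width. That is a stronger requirement than a regression guarantee, and we do not make it.

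**Logarithmic Dependence on $d$:** This is known for linear classes (Agrawal and Devanur, 2016), through confidence ellipsoids. Agrawal et al. (2016) obtain a dependence on $\log(d|\Pi|)$ for a policy class $\Pi$. Under realizability, however, the optimal policy depends on all $d$ cost functions, so the natural bound on $\log|\Pi|$ is linear in $d$.

**Origins of the Techniques:** Replaying past policies at the current context, to obtain optimism in policy space, is due to Xu and Zeevi (2020). They study the unconstrained problem with a least squares oracle. Running ridge regression on an online learner's predictions is due to Abbasi-Yadkori et al. (2012). We apply that conversion separately at each context, along the replayed trajectory.

Our prices come from an exponential potential of the kind used by Devanur et al. (2019) and Sinha and Vaze (2024). The lower bound hides good arms among contexts, as in Badanidiyuru et al. (2014). Section 4 uses the epoch induction of Agarwal et al. (2014) and Simchi-Levi and Xu (2022), with a penalized objective as in Agrawal et al. (2016).

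## 2 PRELIMINARIES

**Notations.** The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides powers of $\log(dT)$. We assume $T\ge2$ and put $L=\log(2dT^2)$. Vector inequalities are coordinatewise, and $\mathrm{clip}$ is the projection onto $[0,1]$.

### 2.1 Basic setup

In round $t$ the learner observes a context $x_t$, drawn i.i.d. from an unknown distribution $P_{\mathcal X}$, and picks $a_t\in[K]$. It then observes a reward $r_t\in[0,1]$ and costs $c_{t,1},\dots,c_{t,d}\in[0,1]$, drawn from a fixed distribution given $(x_t,a_t)$. Arm $K$ is a null arm, with zero reward and zero costs.

The budgets $B_j\in[1,T]$ may differ. Play stops after the first round $\tau$ in which the total consumption of some resource $j$ exceeds $B_j-1$. If there is no such round, $\tau=T$. We use the index $j=0$ for the reward.

**Assumption 2.1.** The mean reward $h_0(x,a)$ and the mean costs $h_1(x,a),\dots,h_d(x,a)$ belong to known classes $\mathcal H_0,\dots,\mathcal H_d$.

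Let $\mathrm{OPT}_{\rm DP}$ be the best expected total reward of a dynamic policy that knows $P_{\mathcal X}$ and all the $h_j$. The regret is
$$
\mathrm{Reg}(T)=\mathrm{OPT}_{\rm DP}-\mathbb E\sum_{t\le\tau}r_t .
$$

A static policy $q$ maps contexts to distributions over arms. For a function $u(x,a)$ we write
$$
u(q)=\mathbb E_{x\sim P_{\mathcal X}}\sum_a q(a|x)\,u(x,a).
$$
When $u$ or $q$ is random, this expectation is over a fresh context only. For $\mathbf B>0$, the *value function* is
$$
V(\mathbf B)=\max\{Th_0(q):\ Th_j(q)\le B_j\ \text{ for all } j\in[d]\}. \tag{2}
$$
The maximum is attained by weak compactness, and $V$ is concave and nondecreasing on the positive orthant. We set $V(\mathbf B)=0$ if some $B_j\le0$.

**Lemma 2.1** (Agrawal and Devanur, 2016). $\mathrm{OPT}_{\rm DP}\le V(\mathbf B)$.

Indeed, given a dynamic policy, put $q(a|x)=\frac1T\sum_t\mathbb P(t\le\tau,\,a_t=a\mid x_t=x)$ for non-null $a$. This $q$ is feasible in (2) and has the same expected total reward.

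### 2.2 Online Regression Oracles

We use one scalar oracle for each $j\in\{0,\dots,d\}$. Before round $t$, oracle $j$ outputs a predictor $\hat h_{t,j}:\mathcal X\times[K]\to[0,1]$. After the round it receives $(x_t,a_t)$ and the $j$-th outcome. Predictors may be stored and evaluated later, as in the online-to-batch step of Han et al. (2023).

**Assumption 2.2.** There are known numbers $R_0,\dots,R_d$ such that, however the arms are chosen, with probability at least $1-1/T$,
$$
\sum_{t=1}^T\big(\hat h_{t,j}(x_t,a_t)-h_j(x_t,a_t)\big)^2\le R_j\qquad\text{for all }j.
$$

We write $\rho_j=1+2R_j+2L$.

The oracles behind (1) satisfy Assumption 2.2 with $R_0=\mathrm{Reg}^r_{\rm sq}$ and $R_j=\mathrm{Reg}^c_{\rm sq}$. Algorithms with square-loss regret $\mathrm{Reg}_j$ against $\mathcal H_j$ satisfy it with $R_j=2\mathrm{Reg}_j+2L$ (Appendix A.1). The next example shows that a better vector oracle cannot remove the $\sqrt d$ from (1).

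**Example 2.1.** Let $\mathcal X=[d]$ with $d\le T$. Let the costs be noiseless, and let each cost class consist of the $d$ functions $\mathbf 1\{x=i,\ a\ne K\}$, $i\in[d]$. Predicting zero until a one is observed gives $R_j=1$.

Now match resources to contexts by a uniformly random permutation, and present the contexts $1,\dots,d-1$ with a non-null arm. Each cost vector is conditionally uniform over at least two standard basis vectors. A prediction is within $\ell_\infty$ distance less than $1/2$ of at most one of them. So every vector oracle has $\mathrm{Reg}^c_{\rm sq}\ge(d-1)/8$.

### 2.3 Action Features

An outcome may depend on the arm through far fewer than $K$ degrees of freedom. We fix known offsets $h_j^\circ$ and known features $\phi_j(x,a)\in\mathbb R^{k_j}$ such that
$$
h_j(x,a)=h_j^\circ(x,a)+\langle\theta_j(x),\phi_j(x,a)\rangle,\qquad \|\phi_j(x,a)\|_2\le1,\quad\|\theta_j(x)\|_2^2\le k_j. \tag{3}
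$$
Here $\theta_j$ is an unknown function of the context.

This is no restriction: $h_j^\circ=0$, $\phi_j(x,a)=\mathbf e_a$ and $k_j=K$ always work. If only $k$ known arms consume resource $j$, one can take $k_j=k$. If $h_j$ is known, one can take $k_j=0$.

## 3 ALGORITHM AND THEORETICAL GUARANTEES

### 3.1 The ReplayCBwK Algorithm

For $j=0,\dots,d$ put
$$
D_j=\sqrt{k_jT\rho_j\log(1+T)},\qquad \beta_j=\frac{T\rho_j}{2D_j}.
$$
Let $\zeta_0=1$, and let $\zeta_j=-1$ for $j\ge1$. For each resource $j\in[d]$, the algorithm holds back a reserve
$$
\Delta_j=3D_j+7\sqrt{B_jL}
$$
and aims at the target $B_j'=B_j-\Delta_j$. If some $B_j'\le0$, it plays the null arm throughout. Otherwise it sets
$$
A_j=B_j'+D_j/2,\qquad b_j=A_j/T,\qquad \eta_j=\sqrt{L/A_j}.
$$

> **Algorithm 1: ReplayCBwK**
>
> Initialize $\lambda_{1,j}=\eta_j/\big(d(1+\eta_jb_j)\big)$ for $j\in[d]$. For $t=1,\dots,T$:
>
> 1. Store the predictors $\hat h_{t,0},\dots,\hat h_{t,d}$ and the prices $\boldsymbol\lambda_t$. Observe $x_t$.
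> 2. Compute $\pi_1(x_t),\dots,\pi_t(x_t)$ in order from (4)–(6).
> 3. Play $a_t=\pi_t(x_t)$ and pass the outcomes to the oracles. Exit if the stopping rule is triggered.
> 4. For $j\in[d]$, set $\lambda_{t+1,j}=\lambda_{t,j}\,\dfrac{1+\eta_ju_{t,j}(x_t,a_t)}{1+\eta_jb_j}$.

**Prediction through replay.** Fix a context $x$, and suppose the arms $\pi_1(x),\dots,\pi_{s-1}(x)$ have been computed. We treat $\hat h_{i,j}(x,\pi_i(x))$ as if it were an observation made at $x$ in round $i$. With $\phi_i=\phi_j(x,\pi_i(x))$, define
$$
\Sigma_{s,j}(x)=\frac{I}{k_j}+\sum_{i<s}\phi_i\phi_i^\top,\qquad
\bar\theta_{s,j}(x)=\Sigma_{s,j}(x)^{-1}\sum_{i<s}\phi_i\,(\hat h_{i,j}-h_j^\circ)(x,\pi_i(x)). \tag{4}
$$
Let $\bar h_{s,j}=h_j^\circ+\langle\bar\theta_{s,j},\phi_j\rangle$ and $w_{s,j}=\phi_j^\top\Sigma_{s,j}^{-1}\phi_j$. The optimistic estimates are
$$
u_{s,j}(x,a)=\mathrm{clip}\big(\bar h_{s,j}(x,a)+\zeta_j\beta_jw_{s,j}(x,a)\big). \tag{5}
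$$
If $k_j=0$, we set $u_{s,j}=h_j$, and $\beta_j$ is not needed.

**Arm selection scheme.** With a fixed tie-breaking rule,
$$
\pi_s(x)=\arg\max_{a}\Big\{u_{s,0}(x,a)-\sum_{j=1}^d\lambda_{s,j}u_{s,j}(x,a)\Big\}. \tag{6}
$$
The functions $u_{s,j}$ and $\pi_s$ are determined before $x_s$ is drawn. Each resource has its own exploration bonus, which enters (6) multiplied by its own price. A resource that is hard to learn but cheap therefore causes little exploration.

**Dual update.** The prices are updated separately, with no normalization or projection. This is why no bound on the optimal prices is needed.

Our main result is the following.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, for every budget vector, ReplayCBwK earns expected reward at least $V(\mathbf B-\boldsymbol\Delta)-3D_0-6$. Consequently,*
$$
\mathrm{Reg}(T)\le 3\sqrt{k_0T\rho_0\log(1+T)}+V(\mathbf B)-V(\mathbf B-\boldsymbol\Delta)+6,
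$$
*where $\Delta_j=3\sqrt{k_jT\rho_j\log(1+T)}+7\sqrt{B_jL}$.*

**Corollary 3.1.** *(a) Let $q^*$ be optimal in (2), and let $J=\{j\in[d]:Th_j(q^*)\ge B_j-\Delta_j\}$ be the set of nearly binding resources. Then, with $\max\emptyset=0$,*
$$
\mathrm{Reg}(T)\le3D_0+V(\mathbf B)\max_{j\in J}\frac{\Delta_j}{B_j}+6 .
$$
*(b) If $\mathbf B-\boldsymbol\Delta>0$ and $\boldsymbol\lambda^*$ is an optimal dual vector of (2) at the budget $\mathbf B-\boldsymbol\Delta$, then*
$$
\mathrm{Reg}(T)\le3D_0+\sum_j\lambda_j^*\Delta_j+6 .
$$

For a common budget $B$, part (a) implies
$$
\mathrm{Reg}(T)=\tilde O\Big(\sqrt{KT(R_0+1)}+\frac{V(\mathbf B)}{B}\sqrt{KT\big(\max_{j\in J}R_j+1\big)}\Big).
$$
Compared with (1), the sum of the errors over all resources has become a maximum over the nearly binding ones, and $T/B$ has become $V(\mathbf B)/B$. Han et al. reach the factor $V(\mathbf B)/B$ through an estimation phase, which needs $B\gtrsim T^{3/4}$ even for linear classes. No such condition appears here.

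The proof, in Appendix A.2, has three parts.

1. Since contexts are i.i.d., the squared error of oracle $j$ along the replayed trajectory, averaged over $x$, is at most $\rho_j$.
2. It follows that $u_{t,j}$ overestimates the cost of any policy by at most $D_j/(2T)$, in every round. This allowance is built into the pacing rate $b_j$, so oracle errors are never multiplied by prices.
3. A potential argument then bounds the reward and each consumption separately.

### 3.2 Lower Bound Results

We now show that the term $V(\mathbf B)-V(\mathbf B-\boldsymbol\Delta)$ is needed for a prescribed value function, and not only for the worst one.

**Definition 3.1.** An *accept/reject problem* consists of a distribution over types $y$ and functions $\psi_0,\dots,\psi_d$ with values in $[0,1]$. Accepting type $y$ earns $\psi_0(y)$ and consumes $\psi_j(y)$ of resource $j$. Rejecting is the null arm.

**Theorem 3.2.** *For $j=0,\dots,d$, fix integers $2\le k_j\le T$ and numbers $R_j>0$, and put $\varepsilon_j=\sqrt{k_jR_j/(2T)}$. Take any accept/reject problem with $\psi_0\ge\varepsilon_0$ and $\psi_j\le1-\varepsilon_j$ for $j\in[d]$, and let $V$ be its value function. Define*
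$$
\Gamma_j=\frac{\varepsilon_jV(\mathbf B)}{14}\ \ge\ \frac{V(\mathbf B)}{20\,T}\sqrt{k_jTR_j},\qquad \boldsymbol\Gamma=(\Gamma_1,\dots,\Gamma_d),
$$
*and suppose that $28\sqrt{B_jL}\le\Gamma_j<B_j$ for $j\in[d]$.*

*Then there is a finite family of CBwK instances, each with value function $V$, that share the same classes, features and oracles. They satisfy (3) and Assumptions 2.1 and 2.2 with parameters $(k_j,R_j)$. Every algorithm has, on some instance of the family,*
$$
\mathrm{Reg}(T)\ge\tfrac15\big[\Gamma_0+V(\mathbf B)-V(\mathbf B-\boldsymbol\Gamma)\big]-6 .
$$
*If all the $k_j$ equal $k$, the instances have $k+1$ arms.*

Suppose $V(\mathbf B)=\Omega(T)$, which still allows small budgets when costs are small. Suppose also that each $R_j$ is at least a large constant times $L$. Then the condition $28\sqrt{B_jL}\le\Gamma_j$ holds, $D_0=O(\Gamma_0\sqrt{\log T})$, and $\Delta_j=O(\Gamma_j\sqrt{\log T})$. So all $d$ reserves have the right size simultaneously, up to $O(\sqrt{\log T})$. This comparison concerns the arguments of $V$. It carries over to the regret itself when, for example, $V$ is affine on the box between $\mathbf B-\boldsymbol\Delta$ and $\mathbf B$.

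The oracles in the construction meet their bounds deterministically on every input sequence.

### 3.3 Applications

**Product classes.** Let all cost classes be the same, and let $B=\Omega(T)$ be a common budget. Table 1 uses the same scalar oracles in both columns. For finite classes this is Vovk's aggregating algorithm, with square-loss regret $O(\log N)$. For the other rows we use the oracle rates from Section 3.3 of Han et al. (2023): $\tilde O(m)$ for generalized linear classes of dimension $m$, and $\tilde O((KT)^{p/(2+p)})$ for classes of metric entropy $\varepsilon^{-p}$.

*Table 1: Regret bounds, up to logarithmic factors.*

| Reward class, cost class | Bound (1) | Theorems 3.1 and 4.1 |
|---|---|---|
| Finite, of size $N$ | $\sqrt{dKT\log N}$ | $\sqrt{KT\log N}$ |
| Generalized linear, dimensions $m_1,m_2$ | $\sqrt{(m_1+dm_2)KT}$ | $\sqrt{(m_1+m_2)KT}$ |
| Nonparametric, exponents $p_1,p_2$ | $(KT)^{\frac{1+p_1}{2+p_1}}+\sqrt d\,(KT)^{\frac{1+p_2}{2+p_2}}$ | $(KT)^{\frac{1+p_1}{2+p_1}}+(KT)^{\frac{1+p_2}{2+p_2}}$ |

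The middle column is vacuous once $d\ge T/K$. The last column holds for any number of resources polynomial in $T$.

**Resources of mixed complexity.** Fix $K$ and let the budgets be $\Omega(T)$. Suppose the reward and the scarce resources are parametric. Suppose the remaining resources are nonparametric with exponent $p$, and that an optimal policy leaves a constant fraction of each of them unused. Bound (1) is then of order $T^{(1+p)/(2+p)}$. For large $T$ the nonparametric resources lie outside $J$, so Corollary 3.1(a) gives $\tilde O(\sqrt T)$. The algorithm is not told which resources are scarce.

**Advertisers with separate budgets.** Let $d=K-1$, let arm $j$ spend only budget $j$, and let $B_j=T/K$ and $1\le R_j\le R$. With $\mathrm{Reg}^c_{\rm sq}=dR$, expression (1) is of order $K^2\sqrt{TR}$. Here $k_j=1$ for every resource, so Corollary 3.1(a) gives $\tilde O(K\sqrt{TR})$.

## 4 ALGORITHM WITHOUT THE ADDITIONAL LOGARITHM

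Theorem 3.1 contains a factor $\sqrt{\log T}$ that (1) does not. We can remove it by giving up the separate treatment of the resources, while keeping the logarithmic dependence on $d$.

Let all budgets equal $B$, and let $Z>0$ be a known upper bound on $V(\mathbf B)/B$. The choice $Z=T/B$ is always valid. Put
$$
\rho=\max_{j\in[d]}\rho_j,\qquad \sigma=\sqrt{\rho_0}+3Z\sqrt\rho,\qquad \Delta=\frac{121\,\sigma\sqrt{KT}}Z,\qquad b=\frac{B-\Delta}T .
$$
Epoch $m$ is the set of rounds $I_m=\{t\le T:2^{m-1}\le t<2^m\}$. Let $n_m=|I_m|$ and $\gamma_m=\sqrt{Kn_m}/(5\sigma)$.

> **Algorithm 2: Epoch-ReplayCBwK**
>
> If $\Delta>B/2$, play the null arm throughout. Otherwise, in epoch $m$:
>
> 1. Use the estimates $\tilde h_{1,j}=0$ and, for $m\ge2$,
> $$\tilde h_{m,j}(x,a)=\frac{\sum_{s\in I_{m-1}}p_s(a|x)\,\hat h_{s,j}(x,a)}{\sum_{s\in I_{m-1}}p_s(a|x)} .$$
> 2. Restart exponential weights, tuned for $n_m$ rounds, on the $d+1$ points $\mathbf 0,3Z\mathbf e_1,\dots,3Z\mathbf e_d$. Let $\boldsymbol\lambda_t$ be their weighted mean in round $t$.
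> 3. In round $t\in I_m$, let $\ell_t=\tilde h_{m,0}+\sum_j\lambda_{t,j}(b-\tilde h_{m,j})$, and let $a^+$ maximize $\ell_t(x,\cdot)$. Define
> $$p_t(a|x)=\frac1{K+\gamma_m\big(\ell_t(x,a^+)-\ell_t(x,a)\big)}\quad(a\ne a^+),$$
> with the remaining mass on $a^+$.
> 4. Play $a_t\sim p_t(\cdot|x_t)$ and update the oracles. Charge each point $\boldsymbol\lambda$ the loss $\sum_j\lambda_j\big(b-\tilde h_{m,j}(x_t,a_t)\big)$. Exit if the stopping rule is triggered.

Step 3 is the inverse gap weighting rule of Abe and Long (1999), which SquareCBwK also uses. The main change is step 1. It replays the earlier rounds at the current context and averages each oracle over time before any price is applied.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, for every $B$, Algorithm 2 satisfies*
$$
\mathrm{Reg}(T)\le242\,\sigma\sqrt{KT}+6\ \lesssim\ \sqrt{KT\big(R_0+\log(dT)\big)}+Z\sqrt{KT\big(\max_{j\in[d]}R_j+\log(dT)\big)} .
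$$

With $Z=T/B$ and $B=\Omega(T)$, this is never worse than (1) by more than a constant factor.

The bound with $Z=T/B$ is also optimal up to an absolute constant. To see this, apply Theorem 3.2 with a single type, $\psi_0=1$, $\psi_j=B/T\le1/2$ and $k_j=K-1\ge2$. Then $V(\mathbf B)=T$ and $V(\mathbf B)-V(\mathbf B-\boldsymbol\Gamma)=\frac TB\max_{j\in[d]}\Gamma_j$. The resulting lower bound matches Theorem 4.1 whenever every $R_j$ is at least a large constant times $L$, $KR_0\le T$, and $\sqrt{KTR_j}\le B$ for $j\in[d]$.

## 5 CONCLUSION

CBwK reduces to scalar online regression with only logarithmic dependence on the number of resources. Learning the cost of a resource amounts to giving up a reserve of that resource, whose size is set by its own regression error.

Several limitations remain. Theorems 3.1 and 3.2 differ by a factor $\sqrt{\log T}$ in the reserves, and by more when $V(\mathbf B)=o(T)$. Both algorithms need the bounds $R_j$ as inputs. They update each oracle once per round, but in round $t$ they evaluate up to $t$ stored predictors per oracle, so the total running time is quadratic in $T$.

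## A PROOF OF RESULTS IN SECTION 3

In the upper bound proofs we let the algorithm run for all $T$ rounds, ignoring the stopping rule. The actual run agrees with this one through round $\tau$. Let $\mathscr F_{t-1}$ contain everything determined before $x_t$ is drawn, including the predictors, prices and policy of round $t$.

### A.1 Concentration

**Lemma A.1.** *Let $X_t\in[0,1]$ be adapted, and put $S=\sum_{t\le T}X_t$ and $\bar S=\sum_{t\le T}\mathbb E[X_t|\mathscr F_{t-1}]$. For fixed $\eta>0$, each of the inequalities*
$$
S\le(1+\eta)(\bar S+L/\eta),\qquad \bar S\le(1+\eta)(S+L/\eta)
$$
*fails with probability at most $e^{-L}$. In particular, for fixed $A>0$, each of the events*
$$
\{\bar S\le A,\ S>(\sqrt A+\sqrt L)^2\},\qquad\{S\le A,\ \bar S>(\sqrt A+\sqrt L)^2\}
$$
*has probability at most $e^{-L}$.*

*Proof.* For real $\mu$, convexity gives $e^{\mu X_t}\le1+(e^\mu-1)X_t$. Hence $\mathbb E\exp(\mu S-(e^\mu-1)\bar S)\le1$. Apply Markov's inequality with $\mu=\log(1+\eta)$ and with $\mu=-\eta$, and note that both $\log(1+\eta)$ and $1-e^{-\eta}$ are at least $\eta/(1+\eta)$. For the last claim take $\eta=\sqrt{L/A}$, for which $(1+\eta)(A+L/\eta)=(\sqrt A+\sqrt L)^2$. ∎

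Let $p_s$ denote the policy of round $s$, so that $p_s=\pi_s$ in Algorithm 1. Define the events
$$
G_t=\Big\{1+\sum_{s<t}\big[(\hat h_{s,j}-h_j)^2\big](p_s)\le\rho_j\ \text{ for all }j=0,\dots,d\Big\}.
$$
They satisfy $G_t\in\mathscr F_{t-1}$ and $G_1\supseteq\dots\supseteq G_T$.

**Lemma A.2.** $\mathbb P(G_T)\ge1-1/T-1/T^2$.

*Proof.* The variable $X_s=(\hat h_{s,j}-h_j)^2(x_s,a_s)$ has conditional mean $[(\hat h_{s,j}-h_j)^2](p_s)$. Lemma A.1 with $\eta=1$ gives $\bar S\le2S+2L$ for all $j$, except with probability $(d+1)e^{-L}\le1/T^2$. Combine this with Assumption 2.2. ∎

We also verify the claim about square-loss regret in Section 2.2. Fix $j$. Let $e_t$ be the prediction error, and let $\xi_t$ be the observed outcome minus its mean. Regret at most $\mathrm{Reg}_j$ implies $\sum_t(e_t^2-2e_t\xi_t)\le\mathrm{Reg}_j$. By Hoeffding's lemma, $\mathbb E\exp\sum_t(2e_t\xi_t-e_t^2/2)\le1$. So, except with probability $e^{-L}$, we have $\sum_te_t^2\le\mathrm{Reg}_j+\frac12\sum_te_t^2+L$. Rearranging and taking a union bound over $j$ gives the claim.

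### A.2 Proof of Theorem 3.1

**Lemma A.3.** *On $G_t$, the following hold for every $j\in\{0,\dots,d\}$.*

*(i) For every policy $q$, $\ \zeta_j\big(u_{t,j}(q)-h_j(q)\big)\ge-D_j/(2T)$.*

*(ii) $\sum_{s\le t}\zeta_j\big(u_{s,j}(\pi_s)-h_j(\pi_s)\big)\le\frac52D_j$.*

*Proof.* The case $k_j=0$ is trivial. Otherwise fix $j$, drop it from the notation, and fix a context $x$. Put
$$
e_i=(\hat h_i-h)(x,\pi_i(x)),\qquad E_s(x)=1+\sum_{i<s}e_i^2 .
$$

*Pointwise error.* Let $Q$ be the matrix formed by stacking the rows $\phi_i^\top$, $i<s$, on top of $k^{-1/2}I$. Let $v$ be the vector formed by stacking the $e_i$, $i<s$, on top of $-k^{-1/2}\theta(x)$. By (3) and (4),
$$
\Sigma_s=Q^\top Q,\qquad \bar\theta_s-\theta=\Sigma_s^{-1}Q^\top v .
$$
Since $Q\Sigma_s^{-1}Q^\top$ is an orthogonal projection, $\|\bar\theta_s-\theta\|^2_{\Sigma_s}\le\|v\|_2^2\le E_s(x)$. By Cauchy–Schwarz and AM–GM, for every arm,
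$$
|\bar h_s-h|\le\sqrt{w_sE_s}\le\beta w_s+\frac{E_s}{4\beta}.
$$
Because $h\in[0,1]$, clipping moves an estimate toward $h$ without crossing it. Hence
$$
-\frac{E_s}{4\beta}\ \le\ \zeta(u_s-h)\ \le\ \min\{1,2\beta w_s\}+\frac{E_s}{4\beta}. \tag{7}
$$

*Part (i).* On $G_t$, for all $s\le t$,
$$
\frac{\mathbb E_xE_s(x)}{4\beta}\le\frac{\rho}{4\beta}=\frac D{2T}. \tag{8}
$$
Averaging the left inequality of (7) proves (i).

*Part (ii).* Write $w_s$ for $w_s(x,\pi_s(x))$. We have $\det\Sigma_{s+1}=(1+w_s)\det\Sigma_s$, $\det\Sigma_1=k^{-k}$ and $\operatorname{tr}\Sigma_{T+1}\le1+T$. Therefore
$$
\sum_{s\le T}\min\{1,w_s\}\le2\sum_{s\le T}\log(1+w_s)\le2k\log(1+T).
$$
If $2\beta\ge1$, it follows that $\sum_s\min\{1,2\beta w_s\}\le4\beta k\log(1+T)=2D$. If $2\beta<1$, then $D>T\rho\ge T$, so the same bound holds trivially. This is true for every $x$. Sum the right inequality of (7) over $s\le t$, average over $x$, and use (8). ∎

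We prove the following more general statement. It does not use the null arm.

**Theorem A.1.** *Run Algorithm 1 for $T$ rounds with any target $\mathbf B'>0$. Let $q$ be a policy with $Th_j(q)\le B_j'$ for all $j\in[d]$. Then*
$$
\mathbb E\sum_{t\le T}r_t\ge Th_0(q)-3D_0-3,
$$
*and with probability at least $1-3/T$,*
$$
\sum_{t\le T}c_{t,j}\le\Big(\sqrt{B_j'+3D_j}+3\sqrt L\Big)^2\qquad\text{for all }j\in[d].
$$

*Proof.* **Step 1: the potential.** Write $U_{t,j}=u_{t,j}(x_t,a_t)$, so that $\mathbb E[U_{t,j}|\mathscr F_{t-1}]=u_{t,j}(\pi_t)$. Define
$$
\Phi_{t,j}=\frac1d\prod_{s\le t}\frac{1+\eta_jU_{s,j}}{1+\eta_jb_j},\qquad\Phi_t=\sum_{j=1}^d\Phi_{t,j}.
$$
Then $\Phi_0=1$ and $\lambda_{t,j}=\eta_j\Phi_{t-1,j}/(1+\eta_jb_j)$. Consequently,
$$
\Phi_t-\Phi_{t-1}=\sum_j\lambda_{t,j}(U_{t,j}-b_j).
$$

Let $b_0=\max\{0,\,h_0(q)-D_0/(2T)\}\in[0,1]$. On $G_t$, Lemma A.3(i) gives $u_{t,0}(q)\ge b_0$ and $u_{t,j}(q)\le b_j$ for $j\in[d]$. Since $\pi_t$ maximizes (6) at every context, on $G_t$ we have
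$$
\begin{aligned}
\mathbb E[\Phi_t-\Phi_{t-1}|\mathscr F_{t-1}]+b_0-u_{t,0}(\pi_t)
&=\sum_j\lambda_{t,j}\big(u_{t,j}(\pi_t)-b_j\big)+b_0-u_{t,0}(\pi_t)\\
&\le\sum_j\lambda_{t,j}\big(u_{t,j}(q)-b_j\big)+b_0-u_{t,0}(q)\ \le\ 0 .
\end{aligned}
$$
Let $N=\sum_{t\le T}\mathbf 1_{G_t}$, so that $G_t=\{t\le N\}$. Multiply by $\mathbf 1_{G_t}$, take expectations and sum over $t$:
$$
\mathbb E\Phi_N+b_0\,\mathbb EN\le1+\mathbb E\sum_{t\le N}u_{t,0}(\pi_t). \tag{9}
$$

**Step 2: reward.** Lemma A.2 gives $\mathbb EN\ge T-2$. Using Lemma A.3(ii), then (9) with $\Phi_N\ge0$,
$$
\mathbb E\sum_{t\le T}r_t\ge\mathbb E\sum_{t\le N}h_0(\pi_t)\ge b_0(T-2)-1-\tfrac52D_0\ge Th_0(q)-3D_0-3 .
$$

**Step 3: consumption.** Inequality (9) also gives $\mathbb E\Phi_N\le1+T\le2T$. So $\Phi_N\le2T^2$ except with probability $1/T$. If in addition $G_T$ holds, then $N=T$ and $\log(d\,\Phi_{T,j})\le L$ for every $j$.

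For $U\in[0,1]$, concavity gives $\log(1+\eta U)\ge U\log(1+\eta)\ge U\eta/(1+\eta)$. Also $T\log(1+\eta_jb_j)\le\eta_jA_j$. Hence
$$
\sum_tU_{t,j}\le(1+\eta_j)(A_j+L/\eta_j)=\big(\sqrt{A_j}+\sqrt L\big)^2 .
$$
By Lemma A.1, outside a further event of probability $e^{-L}$, we get $\sum_tu_{t,j}(\pi_t)\le(\sqrt{A_j}+2\sqrt L)^2$. Lemma A.3(ii) then yields
$$
\sum_th_j(\pi_t)\le\big(\sqrt{A_j}+2\sqrt L\big)^2+\tfrac52D_j\le\Big(\sqrt{B_j'+3D_j}+2\sqrt L\Big)^2 .
$$
Applying Lemma A.1 to $c_{t,j}$, whose conditional mean is $h_j(\pi_t)$, gives the stated bound. The total failure probability is at most
$$
(1/T+1/T^2)+1/T+2de^{-L}\le3/T. \qquad ∎
$$

*Proof of Theorem 3.1.* If some $B_j-\Delta_j\le0$, then $V(\mathbf B-\boldsymbol\Delta)=0$ and the reward bound is trivial. Otherwise, apply Theorem A.1 with $\mathbf B'=\mathbf B-\boldsymbol\Delta$ and $q$ optimal for $V(\mathbf B')$. Here $B_j>49L$, and
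$$
B_j'+3D_j=B_j-7\sqrt{B_jL}\le\big(\sqrt{B_j}-\tfrac72\sqrt L\big)^2 .
$$
So with probability at least $1-3/T$, every resource $j$ has total consumption at most
$$
\big(\sqrt{B_j}-\tfrac12\sqrt L\big)^2\le B_j-6L\le B_j-1,
$$
and then $\tau=T$. The stopping rule therefore lowers the expected reward by at most $3$. The regret bound follows from Lemma 2.1. ∎

*Proof of Corollary 3.1.* (a) Let $\alpha=\max_{j\in J}\Delta_j/B_j$. If $\alpha\ge1$, the claim follows from Lemma 2.1. Otherwise $\mathbf B-\boldsymbol\Delta>0$. The policy that follows $q^*$ with probability $1-\alpha$, and plays the null arm otherwise, is feasible at $\mathbf B-\boldsymbol\Delta$. Hence $V(\mathbf B-\boldsymbol\Delta)\ge(1-\alpha)V(\mathbf B)$.

(b) The null arm is strictly feasible, so strong duality holds and $\boldsymbol\lambda^*$ is a supergradient of $V$ at $\mathbf B-\boldsymbol\Delta$. Hence $V(\mathbf B)-V(\mathbf B-\boldsymbol\Delta)\le\langle\boldsymbol\lambda^*,\boldsymbol\Delta\rangle$. ∎

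### A.3 Proof of Theorem 3.2

**Step 1: the instances.** Let $\mathcal K$ be the set of distinct values among $k_0,\dots,k_d$. For $k\in\mathcal K$ let $M_k=\lceil T/k\rceil\le2T/k$.

- A context is $x=(y,(z_k)_{k\in\mathcal K})$. The type $y$ has the given distribution, and the *cells* $z_k$ are uniform on $[M_k]$. All components are independent.
- A non-null arm is a tuple of labels $a=(a_k)_{k\in\mathcal K}$ with $a_k\in[k]$.
- An instance is specified by hidden maps $\omega_k:[M_k]\to[k]$.

Call a non-null pull a *$k$-hit* if $a_k=\omega_k(z_k)$, and a *$k$-miss* otherwise. Outcomes are noiseless. For non-null arms they are
$$
h_j(x,a)=\psi_j(y)-\zeta_j\varepsilon_j\mathbf 1\{k_j\text{-miss}\}\in[0,1].
$$
The class $\mathcal H_j$ consists of these functions as the hidden maps vary. The arm that hits in every coordinate dominates all other non-null arms, so every instance has value function $V$.

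Representation (3) holds with $h_j^\circ=\psi_j-\zeta_j\varepsilon_j$ and $\phi_j=\mathbf e_{a_{k_j}}$ on non-null arms, both zero on the null arm, and $\theta_j(x)=\zeta_j\varepsilon_j\mathbf e_{\omega_{k_j}(z_{k_j})}$.

In each cell $z_{k_j}$, oracle $j$ predicts $h_j^\circ$ until it sees a $k_j$-hit there, and predicts the true values afterwards. It errs at most once per cell. Its total squared error is therefore at most $M_{k_j}\varepsilon_j^2\le R_j$ on every input sequence. Its predictions depend only on the history, so they give the learner no further information.

**Step 2: a constant fraction of pulls are misses.** Fix an algorithm, and draw all hidden labels independently and uniformly. Let $n$ be the expected number of non-null pulls through round $\tau$. Fix $k\in\mathcal K$, and let $H$ and $X$ count the $k$-hits and $k$-misses through round $\tau$. We claim that $\mathbb EX\ge n/7$.

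Call the first $k$-hit in a cell a *discovery*. Fix a cell $z\in[M_k]$. Condition on the contexts, the algorithm's randomness and all hidden labels except $\omega_k(z)$. Consider the hypothetical run in which every non-null pull in cell $z$ is answered as a $k$-miss, extending the algorithm arbitrarily to impossible histories. Let $i_1,\dots,i_m$ be the distinct labels it tries in this cell up to its stopping time, in order.

The true run follows the hypothetical one until $\omega_k(z)$ is tried in cell $z$. So a discovery occurs in this cell with probability $m/k$. Moreover, whenever $\omega_k(z)\notin\{i_1,\dots,i_l\}$, the label $i_l$ is tried and misses. The expected number of $k$-misses in the cell is thus at least
$$
\sum_{l=1}^m\Big(1-\frac lk\Big)\ge\frac{k-1}2\cdot\frac mk .
$$
Summing over cells, the expected number of discoveries is at most $2\,\mathbb EX/(k-1)$.

Every other $k$-hit occurs on a later visit to a discovered cell. Future contexts are independent of the past, so each discovery is followed in expectation by at most $T/M_k\le k$ such visits. Hence
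$$
\mathbb EH\le\frac{2(k+1)}{k-1}\,\mathbb EX\le6\,\mathbb EX .
$$
Since $n=\mathbb EH+\mathbb EX$, the claim follows.

**Step 3: the algorithm's reward.** Let $\mathrm{Rew}$ be its expected reward, averaged over the instances. Put
$$
q(y)=\frac1T\sum_t\mathbb P(t\le\tau,\ a_t\text{ is not null}\mid y_t=y).
$$
Consumption through round $\tau$ never exceeds $B_j$. So Step 2 gives
$$
T\,\mathbb E[q\psi_j]+\varepsilon_jn/7\le B_j\quad(j\in[d]),\qquad \mathrm{Rew}\le T\,\mathbb E[q\psi_0]-\varepsilon_0n/7 .
$$
Let $\mathcal L=\Gamma_0+V(\mathbf B)-V(\mathbf B-\boldsymbol\Gamma)$. Since $\varepsilon_0\le1$, we have $\mathcal L\le\frac{15}{14}V(\mathbf B)$.

- If $n\ge V(\mathbf B)/2$, then $\varepsilon_jn/7\ge\Gamma_j$. So $q$ is feasible for the accept/reject problem at $\mathbf B-\boldsymbol\Gamma$, and $\mathrm{Rew}\le V(\mathbf B)-\mathcal L$.
- If $n<V(\mathbf B)/2$, then $\mathrm{Rew}\le n<V(\mathbf B)/2\le V(\mathbf B)-\frac7{15}\mathcal L$.

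In either case, on some instance the expected reward is at most $V(\mathbf B)-\frac7{15}\mathcal L$.

**Step 4: the benchmark.** A policy that knows the instance can run Algorithm 1 with all $k_j=0$. Its reserves are then $7\sqrt{B_jL}\le\Gamma_j/4$. By Theorem 3.1 and the concavity of $V$,
$$
\mathrm{OPT}_{\rm DP}\ge V(\mathbf B-\boldsymbol\Gamma/4)-6\ge V(\mathbf B)-\mathcal L/4-6 .
$$
Since $\frac7{15}-\frac14\ge\frac15$, the theorem follows. ∎

## B PROOF OF RESULTS IN SECTION 4

*Proof of Theorem 4.1.* If $\Delta>B/2$, then $\mathrm{Reg}(T)\le ZB<2Z\Delta=242\,\sigma\sqrt{KT}$. So assume $\Delta\le B/2$.

**Step 1: a penalized objective.** Let $v=V((B-\Delta)\mathbf 1)/T$. Then $v\le ZB/T\le2Zb$. For a policy $q$ define
$$
\mathrm{ex}(q)=\max_{j\in[d]}\big(h_j(q)-b\big)_+,\qquad\Psi(q)=h_0(q)-3Z\,\mathrm{ex}(q),\qquad\mathrm{gap}(q)=v-\Psi(q).
$$
Following $q$ with probability $b/(b+\mathrm{ex}(q))$, and playing the null arm otherwise, is feasible at the budget $B-\Delta$. Hence $h_0(q)\le v(1+\mathrm{ex}(q)/b)\le v+2Z\,\mathrm{ex}(q)$. It follows that
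$$
\mathrm{gap}(q)\ge\max\{Z\,\mathrm{ex}(q),\ v-h_0(q)\}\ge0. \tag{10}
$$
An optimal policy at the budget $B-\Delta$ has gap zero.

Let $\tilde\Psi_m$ be defined like $\Psi$, with $\tilde h_{m,j}$ in place of $h_j$. Also define
$$
\bar p_m=\frac1{n_m}\sum_{t\in I_m}p_t,\qquad W_m(q)=\mathbb E_x\sum_a\frac{q(a|x)}{\bar p_m(a|x)} .
$$

**Step 2: estimation error.** Let $m\ge2$. On $G_T$, Jensen's inequality for the weighted average defining $\tilde h_{m,j}$ gives
$$
\big[(\tilde h_{m,j}-h_j)^2\big](\bar p_{m-1})\le\frac1{n_{m-1}}\sum_{s\in I_{m-1}}\big[(\hat h_{s,j}-h_j)^2\big](p_s)\le\frac{\rho_j}{n_{m-1}} .
$$
By Cauchy–Schwarz and $q(a|x)^2\le q(a|x)$, we get $|\tilde h_{m,j}(q)-h_j(q)|\le\sqrt{\rho_jW_{m-1}(q)/n_{m-1}}$. The maximum over resources is taken only after this bound, so
$$
|\tilde\Psi_m(q)-\Psi(q)|\le\sigma\sqrt{W_{m-1}(q)/n_{m-1}}\qquad\text{for all }q. \tag{11}
$$

**Step 3: coverage.** Let $t\in I_m$ and fix $x$. Since $p_t(a^+|x)\ge1/K$, every arm satisfies
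$$
\frac1{p_t(a|x)}\le K+\gamma_m\big(\ell_t(x,a^+)-\ell_t(x,a)\big).
$$
Also $\gamma_m\sum_ap_t(a|x)\big(\ell_t(x,a^+)-\ell_t(x,a)\big)\le K$. Together these give
$$
\mathbb E_x\sum_a\frac{q(a|x)}{p_t(a|x)}\le2K+\gamma_m\big(\ell_t(p_t)-\ell_t(q)\big). \tag{12}
$$

Next, $\tilde\Psi_m(q)$ is the minimum of $\tilde h_{m,0}(q)+\sum_j\lambda_j(b-\tilde h_{m,j}(q))$ over the $d+1$ points $\boldsymbol\lambda$. In particular, $\ell_t(q)\ge\tilde\Psi_m(q)$.

For losses in $[0,1]$, exponential weights on $d+1$ points, tuned for $n$ rounds, has regret at most $\sqrt{(n/2)\log(d+1)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Our losses lie in $[-3Z,3Z]$. So for each of the points $\boldsymbol\lambda$,
$$
\sum_{t\in I_m}\sum_j(\lambda_{t,j}-\lambda_j)\big(b-\tilde h_{m,j}(x_t,a_t)\big)\le6Z\sqrt{n_mL/2}.
$$
The term for each round lies in $[-6Z,6Z]$. By the Azuma–Hoeffding inequality, replacing these terms by their conditional means adds at most $12Z\sqrt{n_mL/2}$. This holds for all epochs and all points, except with probability $(d+1)Te^{-L}\le1/T$. Since $\rho\ge2L$, we have $18Z\sqrt{L/2}\le3\sigma$. Minimizing over $\boldsymbol\lambda$ gives
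$$
\frac1{n_m}\sum_{t\in I_m}\ell_t(p_t)\le\tilde\Psi_m(\bar p_m)+\frac{3\sigma}{\sqrt{n_m}} .
$$
Now average (12) over the epoch, and use the convexity of $p\mapsto1/p$ and the bound $3\sigma\gamma_m/\sqrt{n_m}\le K$:
$$
W_m(q)\le3K+\gamma_m\big(\tilde\Psi_m(\bar p_m)-\tilde\Psi_m(q)\big)\qquad\text{for all }q. \tag{13}
$$

**Step 4: induction over epochs.** Work on the event that (11) and (13) hold. We show that, for all $m$ and $q$,
$$
\gamma_m|\tilde\Psi_m(q)-\Psi(q)|\le K+\tfrac15\gamma_m\,\mathrm{gap}(q), \tag{14}
$$
$$
W_m(q)\le5K+\tfrac65\gamma_m\,\mathrm{gap}(q)-\tfrac45\gamma_m\,\mathrm{gap}(\bar p_m). \tag{15}
$$
Substituting (14), for $q$ and for $\bar p_m$, into (13) gives (15). So it suffices to prove (14).

For $m=1$, we have $|\tilde\Psi_1-\Psi|\le1+3Z\le\sigma$ and $\gamma_1\sigma\le K$. For $m\ge2$, use (11), AM–GM, and (15) for epoch $m-1$:
$$
\gamma_{m-1}|\tilde\Psi_m(q)-\Psi(q)|\le\tfrac15\sqrt{KW_{m-1}(q)}\le\tfrac1{10}\big(K+W_{m-1}(q)\big)\le\tfrac35K+\tfrac15\gamma_{m-1}\,\mathrm{gap}(q).
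$$
Multiplying by $\gamma_m/\gamma_{m-1}\le\sqrt2$ gives (14).

**Step 5: conclusion.** Take a policy of gap zero in (15). Since $W_m\ge0$, we obtain $\mathrm{gap}(\bar p_m)\le7K/\gamma_m$. Using $\sum_m\sqrt{n_m}\le(2+\sqrt2)\sqrt T$,
$$
\sum_mn_m\,\mathrm{gap}(\bar p_m)\le35\,\sigma\sqrt K\sum_m\sqrt{n_m}\le120\,\sigma\sqrt{KT}.
$$
By (10), this implies $\sum_th_0(p_t)\ge Tv-120\,\sigma\sqrt{KT}$ and, for every $j\in[d]$,
$$
\sum_th_j(p_t)\le Tb+\frac{120\,\sigma\sqrt{KT}}Z=B-\frac{\sigma\sqrt{KT}}Z\le B-3\sqrt{2LT}.
$$
By Azuma–Hoeffding, no realized consumption exceeds the corresponding sum by more than $\sqrt{LT/2}$, except with probability $de^{-L}$. In that case $\tau=T$.

All these events hold together with probability at least $1-3/T$. Therefore
$$
\mathbb E\sum_{t\le\tau}r_t\ge\mathbb E\sum_{t\le T}h_0(p_t)-3\ge Tv-120\,\sigma\sqrt{KT}-6 .
$$
Finally, mixing with the null arm gives $Tv\ge(1-\Delta/B)V(\mathbf B)\ge V(\mathbf B)-121\,\sigma\sqrt{KT}$. Lemma 2.1 completes the proof. ∎
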